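\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short regret analysis for covariance-adapting semi-bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
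\maketitle

\begin{abstract}
We revisit \textsc{escb-c}, the algorithm of Perrault, Perchet and Valko for \emph{stochastic combinatorial semi-bandits} with an unknown covariance matrix. We give a short proof of their main regret bound, for the same algorithm and under the same assumptions. Optimism follows from rounding a vector of Chernoff parameters to a grid. All the estimation errors, on means and on covariances, then merge into a single inequality, which is summed as a harmonic series. The only result we import is the maximal inequality for nonnegative supermartingales. The proof also gives a finite-time bound whose leading term has a factor $\log(m+1)$ in place of $\log^2(m+1)$, where $m$ is the largest size of an action.
\end{abstract}

\section{Introduction}

A learning algorithm that adapts to its data must estimate the noise as well as the signal. Its analysis then has to follow several errors, which decay at different speeds. We show, for one such algorithm, that these errors can be handled all at once.

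In a stochastic multi-armed bandit, an \emph{agent} repeatedly draws one of $n$ arms and collects a random outcome. Its \emph{regret} is the expected shortfall with respect to the best fixed choice. In a \emph{combinatorial semi-bandit}, the agent draws a set of at most $m$ arms from a given family $\cA$, sees the outcome of each, and earns their sum. Since the variance of a sum involves covariances, the difficulty of the problem depends on the covariance matrix $\bSigma^*$ of the outcomes.

\citet{PPV} introduced \textsc{escb-c}, an optimistic algorithm that learns $\bSigma^*$ while playing. Their main result (their Theorem~2) says that, when the smallest gap $\Delta$ is small, its regret after $T$ rounds is asymptotically at most of order
\[
\log^2(m+1)\,\frac{\log T}{\Delta}\sum_{i\in[n]}\ \max_{A\in\cA,\,i\in A}\ \sum_{j\in A}0\vee\Sigma^*_{ij}.
\]
Our objective is to prove this theorem as directly as we can.

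\paragraph{The analysis of \citet{PPV}}
The original proof has three demanding parts.
\begin{enumerate}
\item[$(i)$] Optimism is obtained by a covering argument. It peels the counters of the optimal arms, replaces empirical means by implicitly defined thresholds, and bounds a joint tail on every orthant. A lemma of \citet{MCP} then turns these bounds into a tail bound for a sum.
\item[$(ii)$] The exploration bonus is bounded by solving a quadratic inequality. The result is split into four terms, with three different exponents, and each term has its own regret bound.
\item[$(iii)$] These four bounds come from a general theorem. It is proved by reverse amortisation in $\ell_2$-norm, a second peeling, a pigeonhole argument over scales, and a summation by parts over the ordered gaps.
\end{enumerate}

\paragraph{Contributions}
We replace each of these parts. For $(i)$, we round the Chernoff parameters down to a dyadic grid. Each parameter maximizes a parabola, so rounding keeps three quarters of the exponent, and a union bound is enough (Lemma~\ref{lem:round}). For $(ii)$, we use that a sum of powers $\sum_l b_l^{q_l}$ with $q_l\ge1$ can reach $1$ only if $\sum_l b_l$ does. This erases all the exponents and leaves one inequality, linear in the inverse counters. For $(iii)$, that inequality is summed with one truncated harmonic series (Lemma~\ref{lem:count}). Every auxiliary estimate is proved here, including the one on the empirical covariances.

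We keep from \citet{PPV} the decomposition into three events, the domination of $\bSigma^*$ by a diagonal matrix (their \emph{axis realignment}), and the outline of the covariance estimate. Step~3 of our proof is the argument of \citet[Lemma~2]{DP}.

\paragraph{Prior work on stochastic semi-bandits}
\citet{KWAS} analyzed an algorithm whose confidence region is a box. Ellipsoid-like regions were used by \citet{CTPL} for independent outcomes and by \citet{DP} for a known sub-Gaussian matrix. Later covariance-adaptive methods are different algorithms, and their analyses do not give the theorem above. \citet{ZGRZA} treat bounded outcomes, still use peeling, and obtain a gap-dependent bound of order $\log^2T$. \citet{KVO} aim at reducing the number of oracle calls.

That the counting step can be done with one factor $\log m$ is known: see \citet{LZW}, and \citet{P22} as applied by \citet{ZC}. We do not claim this saving as a new idea. Lemma~\ref{lem:count} is a compact argument of the same family, and discards well-sampled indices in the manner of \citet{WC}.

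\paragraph{Prior work on concentration}
A union bound over a geometric grid of Chernoff parameters is a standard device in one dimension; see for instance \citet{HRMS}. \citet{KK} mix over such parameters to control several arms jointly when one arm is drawn per round. What we observe is that a crude grid already copes with correlated sub-exponential outcomes, at the radius that \textsc{escb-c} uses.

\section{Technical background}

Let $\cA$ be a family of subsets of $[n]\triangleq\{1,\dots,n\}$, let $m\triangleq\max_{A\in\cA}|A|$, and let $\be_A\in\{0,1\}^n$ be the indicator vector of $A$. The outcomes $\bX_1,\bX_2,\dots$ are independent copies of a vector $\bX\in\R^n$ with mean $\bmu^*$ and covariance matrix $\bSigma^*$. We write $\bY\triangleq\bX-\bmu^*$. At round $t$, the agent picks $A_t\in\cA$ and observes $(X_{i,t})_{i\in A_t}$. The action $A_t$ is measurable with respect to the past $\mathcal F_{t-1}$, and $\bX_t$ is independent of $\mathcal F_{t-1}$.

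Fix an action $A^*$ maximizing $\be_A^\top\bmu^*$. The gaps and the regret are
\[
\Delta(A)\triangleq(\be_{A^*}-\be_A)^\top\bmu^*,\qquad
\Delta_t\triangleq\Delta(A_t),\qquad
R_T\triangleq\E\sum_{t=1}^T\Delta_t .
\]
We assume that some gap is positive, and call $\Delta$ and $\Delta_{\max}$ the smallest and largest positive gaps. A \emph{pair} is an ordered couple $(i,j)$ of arms lying in a common action, with $i=j$ allowed. Let $\cP$ be the set of pairs lying in a suboptimal action. For $(i,j)\in\cP$, let $\Delta_{ij,\min}$ and $\Delta_{ij,\max}$ be the smallest and largest positive gaps of actions containing $i$ and $j$. Finally, with $\max\emptyset=0$, put
\[
v_i\triangleq\max_{A\in\cA,\,i\in A}\sum_{j\in A}0\vee\Sigma^*_{ij},\qquad V\triangleq\sum_{i\in[n]}v_i .
\]

The two assumptions are those of \citet{PPV}, in their normalization $\kappa=1$ of the known scale.

\begin{assumption}[sub-Gaussian marginals]\label{a:marg}
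$\E e^{\lambda Y_i}\le e^{\lambda^2/2}$ for all $i\in[n]$ and $\lambda\in\R$.
\end{assumption}

\begin{assumption}[$\|\cdot\|_1$-sub-exponential outcomes]\label{a:joint}
$\E e^{\blambda^\top\bY}\le e^{\blambda^\top\bSigma^*\blambda}$ whenever $\|\blambda\|_1\le1/2$.
\end{assumption}

By Assumption~\ref{a:marg}, the variances are at most $1$, so $|\Sigma^*_{ij}|\le1$.

Our one tool is the maximal inequality of \citet{Ville}: if $(Z_u)$ is adapted and $\E[e^{Z_u}\mid\mathcal F_{u-1}]\le1$ for all $u$, then for every real $\ell$,
\begin{equation}\label{eq:ville}
\Prb\Big[\exists t:\ \sum_{u<t}Z_u\ge\ell\Big]\le e^{-\ell}.
\end{equation}

Within a round $t$, we omit the time index of empirical quantities. Thus $N_{ij}$ is the number of rounds $u<t$ with $i,j\in A_u$, and $N_i\triangleq N_{ii}\ge N_{ij}$. For a function $W$ of $\bX$, we write $\av{W}_{ij}$ for the average of its values $W_u$ over these $N_{ij}$ rounds. Suppose that $\E e^{\lambda W}\le e^{a\lambda^2}$ for some given $\lambda>0$. Taking $Z_u=\mathbb I\{i,j\in A_u\}(\lambda W_u-a\lambda^2)$ in \eqref{eq:ville} gives, for any integer $s\ge1$ and any $y>0$,
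\begin{equation}\label{eq:chernoff}
\Prb\big[\text{at some round, } N_{ij}=s\text{ and }\av{W}_{ij}\ge a\lambda+y/\lambda\big]\le e^{-sy}.
\end{equation}
For $W=\pm Y_i$, we always take $a=1/2$ and $\lambda=\sqrt{2y}$, so the threshold is $\sqrt{2y}$.

\section{The algorithm and its guarantees}

We now recall \textsc{escb-c}, with its original constants. At round $t$, it forms the estimates
\[
\bar\mu_i\triangleq\av{X_i}_{ii},\qquad
\bar\Sigma_{ij}\triangleq\av{(X_i-\bar\mu_i)(X_j-\bar\mu_j)}_{ij},\qquad
\Sigma_{ij,t}\triangleq\bar\Sigma_{ij}+g_{ij},
\]
where
\[
g_{ij}\triangleq16h_{ij}+\frac{\sqrt{48}\,\log t}{\sqrt{N_{ij}N_i}}+\frac{6\log t}{\sqrt{N_{ij}N_j}},
\qquad
h_{ij}\triangleq\frac{3\log t}{N_{ij}}\vee\sqrt{\frac{3\log t}{N_{ij}}}.
\]
The next proposition, proved in Appendix~\ref{app:cov}, says that $\Sigma_{ij,t}$ exceeds $\Sigma^*_{ij}$, but not by much.

\begin{prop}\label{prop:cov}
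Fix a round $t$ by which every pair has been observed. With probability at least $1-4n^2t^{-2}$, all pairs satisfy $0\le\Sigma_{ij,t}-\Sigma^*_{ij}\le33h_{ij}$.
\end{prop}

Let $\delta(t)\triangleq2(\log t+\log\log t)+em$. For $t\ge3$, this function is increasing and $\delta(t)\ge2\log t+1$. With the convention $0/0=0$, the confidence region of an action $A$ is
\begin{equation}\label{eq:region}
\cC_t(A)\triangleq\bar\bmu+\Big\{\bxi\in\R^n:\ \sum_{i\in A}\frac{N_i\,\xi_i^2}{|A||\xi_i|+\sum_{j\in A}0\vee\Sigma_{ij,t}}\le4\delta(t)\Big\}.
\end{equation}

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm} \textsc{escb-c} \citep{PPV}

\smallskip
\textbf{Initialization:} in at most $n^2$ rounds, observe every pair at least once.

\textbf{Each later round $t$:} play $A_t$, where $(A_t,\bmu_t)$ maximizes $\be_A^\top\bmu$ over $A\in\cA$ and $\bmu\in\cC_t(A)$.
}}
\end{center}

The following theorem is proved in Appendix~\ref{app:main}. Its second assertion is Theorem~2 of \citet{PPV}.

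\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:marg} and~\ref{a:joint}, the regret of \textsc{escb-c} satisfies, for all $T\ge3$,
\begin{align}
R_T\le{}&6\log(m+1)\,\delta(T)\Bigg[\sum_{(i,i)\in\cP}\frac{32\,v_i}{\Delta_{ii,\min}}
+\sum_{(i,j)\in\cP}\Bigg(38\log\frac{e\Delta_{ij,\max}}{\Delta_{ij,\min}}+\frac{400}{\Delta_{ij,\min}^{1/3}}\Bigg)\Bigg]\nonumber\\
&+\Delta_{\max}\Big(n^2+5+K_m+\frac{8nm^2}{\Delta^2}\Big),\label{eq:finite}
\end{align}
where $K_m<\infty$ depends only on $m$. In particular, for any constant $c>0$, if
\begin{equation}\label{eq:small}
\Delta\vee\Big(\Delta+\Delta\log\frac{\Delta_{\max}}{\Delta}\Big)^{3/2}\le c\,\Big(\frac{\log(m+1)\,V}{n^2}\Big)^{3/2},
\end{equation}
then, with $c'\triangleq12\,(47+438\,c^{2/3})$,
\[
\limsup_{T\to\infty}\frac{\Delta}{\log T}\,R_T\le c'\log^2(m+1)\,V .
\]
\end{theorem}

To see where the terms of \eqref{eq:finite} come from, define for $x>0$
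\begin{equation}\label{eq:w}
w_{ij}(x)\triangleq\delta(T)\Big(\frac{16\,v_i\,\mathbb I\{i=j\}}{x^2}+\frac{38}{x}+\frac{100}{x^{4/3}}\Big).
\end{equation}
One can read $w_{ij}(x)$ as the number of samples that the pair $(i,j)$ needs at accuracy $x$. We show that, apart from a set of rounds of finite expected size, a suboptimal action is played only when
\begin{equation}\label{eq:key}
\sum_{i,j\in A_t}\frac{w_{ij}(\Delta_t)}{N_{ij}}\ge1 .
\end{equation}
Playing $A_t$ increments every counter in this sum. As a result, at most $6\log(m+1)\sum_{i,j}w_{ij}(x)$ such rounds have a gap of $x$ or more, and the regret is bounded by integrating over $x$.

\begin{rem}
If \eqref{eq:small} holds without its factor $\log(m+1)$, then \eqref{eq:finite} gives the asymptotic bound $c'\log(m+1)V$.
\end{rem}

\begin{rem}\label{rem:K}
The term $K_m$ has no effect on the asymptotic statement. The finite-time bound in the appendix of \citet{PPV} shows a universal constant in its place. The series computation behind that constant corresponds to a larger radius than \eqref{eq:region}, with $m\log\log t$ instead of $\log\log t$ in $\delta(t)$. Our proof applies unchanged to that radius too, and then gives $K_m\le3$.
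\end{rem}

\section{Discussion}

Two kinds of slack make the proof short. The radius of \textsc{escb-c} corresponds to a failure probability of about $t^{-2}$, while any summable rate is enough, and this pays for the rounding. The higher-order errors decay faster than $1/N_{ij}$, but the theorem does not need this extra decay, so they can be counted together with the main term. We do not know whether the remaining factor $\log(m+1)$ in \eqref{eq:finite} is necessary for \textsc{escb-c}.

\appendix

\section{Proof of Proposition~\ref{prop:cov}}\label{app:cov}

Let $G$ be a standard Gaussian variable independent of $\bY$. Assumption~\ref{a:marg} gives
\[
\E e^{Y_i^2/4}=\E e^{GY_i/\sqrt2}\le\E e^{G^2/4}=\sqrt2 .
\]
Since $|Y_iY_j|\le(Y_i^2+Y_j^2)/2$, convexity yields $\E e^{|Y_iY_j|/4}\le\sqrt2$. For $|\lambda|\le1/4$ and $p\ge2$ we have $|\lambda|^p\le16\lambda^24^{-p}$, so expanding the exponential gives
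\[
\E e^{\lambda Y_iY_j}\le1+\lambda\Sigma^*_{ij}+16(\sqrt2-1)\lambda^2\le e^{\lambda\Sigma^*_{ij}+7\lambda^2}.
\]

For each pair and each $s<t$, apply \eqref{eq:chernoff} with $y=3\log(t)/s$ to four variables: $\pm Y_i$, and $\pm(Y_iY_j-\Sigma^*_{ij})$. For the last two, take $a=7$ and $\lambda=(1\wedge\sqrt y)/4$, so that the threshold is at most $6(y\vee\sqrt y)$. Each application fails with probability at most $t^{-3}$. Hence, with probability at least $1-4n^2t^{-2}$, all pairs satisfy
\[
\av{Y_i}_{ij}^2\le2h_{ij}\qquad\text{and}\qquad|\av{Y_iY_j}_{ij}-\Sigma^*_{ij}|\le6h_{ij}.
\]
Now expand
\[
\bar\Sigma_{ij}=\av{Y_iY_j}_{ij}-\av{Y_i}_{ii}\av{Y_j}_{ji}-\av{Y_j}_{jj}\av{Y_i}_{ij}+\av{Y_i}_{ii}\av{Y_j}_{jj}.
\]
Since $h_{ii},h_{jj}\le h_{ij}=h_{ji}$, each of the last three terms is at most $2h_{ij}$ in absolute value. Thus $|\bar\Sigma_{ij}-\Sigma^*_{ij}|\le12h_{ij}$. Finally, $N_i,N_j\ge N_{ij}$ and $\sqrt{48}+6\le15$ give $16h_{ij}\le g_{ij}\le21h_{ij}$, and the claim follows. \qed

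\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first $n^2+1$ rounds cost at most $\Delta_{\max}$ each. Consider from now on a round $t$ with $n^2+1<t\le T$, so that initialization is over and $t\ge3$. Let $k\triangleq|A^*|$, and define
\[
\sigma_i^2\triangleq\sum_{j\in A^*}0\vee\Sigma^*_{ij}\le k,\qquad
z_i\triangleq0\vee(\mu_i^*-\bar\mu_i),\qquad
Q_t\triangleq\sum_{i\in A^*}\frac{N_iz_i^2}{4(\sigma_i^2+kz_i)}.
\]
We use three events. The event $\mathfrak S_t$ is that of Proposition~\ref{prop:cov}, and
\[
\mathfrak C_t\triangleq\{Q_t\le\delta(t)\},\qquad
\mathfrak D_t\triangleq\{\be_{A_t}^\top(\bar\bmu-\bmu^*)\le\Delta_t/2\}.
\]

\paragraph{Step 1: If all three events hold and $\Delta_t>0$}
We prove \eqref{eq:key}. By $\mathfrak S_t$ and $\mathfrak C_t$, the vector $\bar\bmu+\mathbf z$ belongs to $\cC_t(A^*)$. It dominates $\bmu^*$, so the choice of $(A_t,\bmu_t)$ ensures $\be_{A_t}^\top\bmu_t\ge\be_{A^*}^\top\bmu^*$. Put $\bxi\triangleq\bmu_t-\bar\bmu$ and $B\triangleq\sum_{i\in A_t}|\xi_i|$. Using $\mathfrak D_t$,
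\[
\Delta_t\le\be_{A_t}^\top(\bmu_t-\bmu^*)\le B+\Delta_t/2,\qquad\text{so}\qquad B\ge\Delta_t/2 .
\]

Let $r_{ij}\triangleq\delta(T)/N_{ij}$. Since $3\log t\le\frac32\delta(T)$, the event $\mathfrak S_t$ gives
\[
0\vee\Sigma_{ij,t}\le0\vee\Sigma^*_{ij}+50\big(r_{ij}+\sqrt{r_{ij}}\big).
\]
Apply the Cauchy--Schwarz inequality with $\bmu_t\in\cC_t(A_t)$, then use $|\xi_i|\le B$ and $r_{ii}\le r_{ij}$:
\begin{align*}
B^2&\le4\sum_{i\in A_t}r_{ii}\sum_{j\in A_t}\big(|\xi_i|+0\vee\Sigma_{ij,t}\big)\\
&\le4\sum_{i\in A_t}v_ir_{ii}+\sum_{i,j\in A_t}\big(4Br_{ij}+200r_{ij}^2+200r_{ij}^{3/2}\big).
\end{align*}
Divide by $B^2$ and use $1/B\le2/\Delta_t$. As $800\le30^2$ and $800\le100^{3/2}$, we get
\[
1\le\sum_{i\in A_t}\frac{16v_ir_{ii}}{\Delta_t^2}
+\sum_{i,j\in A_t}\Bigg[\frac{8r_{ij}}{\Delta_t}+\Big(\frac{30r_{ij}}{\Delta_t}\Big)^{2}+\Big(\frac{100r_{ij}}{\Delta_t^{4/3}}\Big)^{3/2}\Bigg].
\]
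This inequality stays true when the outer exponents $2$ and $3/2$ are erased. Indeed, if one of the bases is at least $1$, the new sum is at least $1$. Otherwise, erasing the exponents only increases the terms. The inequality obtained is exactly \eqref{eq:key}.

\paragraph{Step 2: If $\mathfrak C_t$ fails}
This is the only step that uses Assumption~\ref{a:joint}.

\begin{lem}[Rounding argument]\label{lem:round}
$\Prb[Q_t>\delta(t)]\le(2+\log_2t)^m\,e^{-3(\delta(t)-1)/4}$.
\end{lem}

\begin{proof}
We may assume $k\ge1$. The grid
\[
\Lambda\triangleq\{0\}\cup\{2^{-p}/k:\ p=1,\dots,\lceil\log_2t\rceil\}
\]
has at most $2+\log_2t$ points. Fix $\blambda\in\Lambda^{A^*}$, and note that $\|\blambda\|_1\le1/2$. For every $I\subseteq A^*$, the inequality $0\le\lambda_i\lambda_j\le(\lambda_i^2+\lambda_j^2)/2$ gives
\[
\sum_{i,j\in I}\Sigma^*_{ij}\lambda_i\lambda_j\le\sum_{i\in I}\sigma_i^2\lambda_i^2 .
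\]
So, by Assumption~\ref{a:joint}, inequality \eqref{eq:ville} applies to $Z_u=-\sum_{i\in A_u\cap A^*}(\lambda_iY_{i,u}+\sigma_i^2\lambda_i^2)$. It gives $\Prb[S(\blambda)\ge\ell]\le e^{-\ell}$, where
\[
S(\blambda)\triangleq\sum_{u<t}Z_u=\sum_{i\in A^*}N_i\big(\lambda_i(\mu_i^*-\bar\mu_i)-\sigma_i^2\lambda_i^2\big).
\]
By a union bound over $\Lambda^{A^*}$, it remains to show that, on every sample path, some $\blambda\in\Lambda^{A^*}$ satisfies $S(\blambda)\ge\frac34(Q_t-1)$.

Put $d_i\triangleq\sigma_i^2+kz_i$ and $\theta_i\triangleq z_i/(2d_i)\in[0,1/(2k)]$. Then $z_i=2d_i\theta_i$ and $Q_t=\sum_{i\in A^*}N_id_i\theta_i^2$. Let $\lambda_i$ be $\theta_i$ rounded down to $\Lambda$.
\begin{itemize}
\item If $\lambda_i>0$, then $\mu_i^*-\bar\mu_i=z_i$ and $\theta_i/2\le\lambda_i\le\theta_i$. Hence
\[
\lambda_iz_i-\sigma_i^2\lambda_i^2\ge d_i\big(\theta_i^2-(\theta_i-\lambda_i)^2\big)\ge\tfrac34\,d_i\theta_i^2 .
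\]
\item If $\lambda_i=0$, then $\theta_i\le1/(kt)$. Since $t\ge3$, we have $d_i=\sigma_i^2+2k\theta_id_i\le k+2d_i/3$, that is, $d_i\le3k$. Hence $N_id_i\theta_i^2\le3/(kt)\le1/k$.
\end{itemize}
The arms of the second kind contribute $0$ to $S(\blambda)$ and at most $1$ in total to $Q_t$. Summing over the arms of the first kind gives $S(\blambda)\ge\frac34(Q_t-1)$.
\end{proof}

The expected number of rounds at which $\mathfrak C_t$ fails is therefore at most
\[
K_m\triangleq\sum_{t\ge3}(2+\log_2t)^m\,e^{-3(\delta(t)-1)/4}\le\sum_{t\ge3}(2+\log_2t)^m\,t^{-3/2}<\infty .
\]
(For the larger radius of Remark~\ref{rem:K}, the inequality $2+\log_2t\le e^{3e/4}\log^{3/2}t$ gives $K_m\le e^{3/4}\sum_{t\ge3}t^{-3/2}\le3$.)

\paragraph{Step 3: If $\mathfrak D_t$ fails and $\Delta_t>0$}
Some arm $i\in A_t$ then has $\av{Y_i}_{ii}\ge\Delta/(2m)$. Charge the round to the couple $(i,N_i)$. No couple is charged twice, because playing $A_t$ increments $N_i$. By \eqref{eq:chernoff} with $y=\Delta^2/(8m^2)$, the couple $(i,s)$ is charged with probability at most $e^{-sy}$. The expected number of such rounds is thus at most $n\sum_{s\ge1}e^{-sy}\le8nm^2/\Delta^2$.

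\paragraph{Step 4: If $\mathfrak S_t$ fails}
By Proposition~\ref{prop:cov}, the expected number of such rounds is at most $\sum_{t>n^2+1}4n^2t^{-2}\le4$.

\paragraph{Combining the steps}
The first $n^2+1$ rounds and those of Steps 2--4 account for the second line of \eqref{eq:finite}. Every other round with a positive gap satisfies \eqref{eq:key}, so Lemma~\ref{lem:count} in Appendix~\ref{app:count} applies with the weights \eqref{eq:w}. For $0<a\le b$,
\[
\int_0^b\frac{dx}{(x\vee a)^2}\le\frac2a,\qquad
\int_0^b\frac{dx}{x\vee a}=\log\frac{eb}{a},\qquad
\int_0^b\frac{dx}{(x\vee a)^{4/3}}\le\frac4{a^{1/3}}.
\]
Together with $2em^2\le(m+1)^3$, this gives the first line of \eqref{eq:finite}.

Since $\delta(T)/\log T\to2$, the bound \eqref{eq:finite} implies
\[
\limsup_{T\to\infty}\frac{\Delta}{\log T}R_T\le12\log(m+1)\Big[32V+38\,n^2\Delta\log\frac{e\Delta_{\max}}{\Delta}+400\,n^2\Delta^{2/3}\Big].
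\]
Condition \eqref{eq:small} says that $n^2\Delta\log(e\Delta_{\max}/\Delta)$ and $n^2\Delta^{2/3}$ are both at most $c^{2/3}\log(m+1)V$. As $32\le47\log(m+1)$, the second assertion follows. \qed

\section{A general counting result for semi-bandits}\label{app:count}

The following lemma is deterministic and holds for any sequence of actions.

\begin{lem}[Harmonic counting]\label{lem:count}
For $(i,j)\in\cP$, let $w_{ij}:(0,\infty)\to(0,\infty)$ be nonincreasing. Let $\cT$ be a set of rounds after initialization at which $\Delta_t>0$ and \eqref{eq:key} holds. Then
\[
\sum_{t\in\cT}\Delta_t\le2\log(2em^2)\sum_{(i,j)\in\cP}\int_0^{\Delta_{ij,\max}}w_{ij}(x\vee\Delta_{ij,\min})\,dx .
\]
\end{lem}

\begin{proof}
Fix $x>0$. Put $\cT_x\triangleq\{t\in\cT:\Delta_t\ge x\}$ and $\omega_{ij}\triangleq w_{ij}(x\vee\Delta_{ij,\min})$. If $t\in\cT_x$ and $i,j\in A_t$, then $\Delta_{ij,\max}\ge x$ and $w_{ij}(\Delta_t)\le\omega_{ij}$. So \eqref{eq:key} gives $\sum_{i,j\in A_t}1\wedge(\omega_{ij}/N_{ij})\ge1$. This sum has at most $m^2$ terms, and those with $N_{ij}>2m^2\omega_{ij}$ add up to at most $1/2$. Therefore
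\[
\frac12\le\sum_{i,j\in A_t}\Big(1\wedge\frac{\omega_{ij}}{N_{ij}}\Big)\,\mathbb I\{N_{ij}\le2m^2\omega_{ij}\}.
\]
Sum this over $t\in\cT_x$. Along the rounds where $i,j\in A_t$, the counter $N_{ij}$ takes each positive integer value at most once. The total contribution of the pair $(i,j)$ is thus at most
\[
\int_0^{2m^2\omega_{ij}}\Big(1\wedge\frac{\omega_{ij}}{s}\Big)\,ds=\omega_{ij}\log(2em^2).
\]
Hence
\[
|\cT_x|\le2\log(2em^2)\sum_{(i,j)\in\cP}\mathbb I\{x\le\Delta_{ij,\max}\}\,w_{ij}(x\vee\Delta_{ij,\min}),
\]
and we conclude with $\sum_{t\in\cT}\Delta_t=\int_0^\infty|\cT_x|\,dx$.
\end{proof}

\end{document}
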